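# ROUND LYAPUNOV FUNCTIONS IN PLACE OF PSEUDOMONOTONICITY IN THE EXTRAGRADIENT ALGORITHM FOR EQUILIBRIUM PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Quoc and Muu proved that the extragradient algorithm converges for pseudomonotone equilibrium problems in $R^n$ under a Lipschitz-type condition. We keep their regularity assumptions and weaken pseudomonotonicity. We assume that solutions exist and that each is the only critical point of a coercive $C^2$ Lyapunov function which is *round*: its sublevel sets are convex and its level sets contain no flat disc. The algorithm does not use these functions. It converges for small parameters of order $k^{-1/2}$ and, under a local strong convexity condition, for small constant parameters. Roundness is the exact condition: every coercive $C^2$ function with one critical point that is not round is a Lyapunov function of a uniquely solvable Lipschitz variational inequality on which the algorithm fails. For strongly convex Lyapunov functions with Lipschitz gradient we give an explicit parameter range, which recovers the theorem of Quoc and Muu.

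**Key words:** Equilibrium problem, extragradient method, Lyapunov function, nonmonotone bifunction, quasiconvexity.

**2020 AMS Mathematics Subject Classification:** 65K15, 90C33.

## 1 Introduction and the Problem Statement

Given a nonempty closed convex set $K\subseteq R^n$ and a bifunction $f:K\times K\to R$ vanishing on the diagonal, we study the equilibrium problem

$$\text{Find } x^*\in K \text{ such that } f(x^*,y)\ge 0\quad\text{for all } y\in K. \tag{EP}$$

Its solution set is denoted by $K^*$. The following assumption is in force throughout.

**Hypothesis (C):** *$f$ is lower semicontinuous on $K\times K$, each $f(x,\cdot)$ is convex, each $f(\cdot,y)$ is upper semicontinuous, and there are $c_1,c_2>0$ with*

$$f(x,y)+f(y,z)\ge f(x,z)-c_1\|y-x\|^2-c_2\|z-y\|^2\quad\forall x,y,z\in K. \tag{1.1}$$

In particular $K^*$ is closed. Condition (1.1) comes from Mastroeni [9]. A variational inequality, $f(x,y)=\langle F(x),y-x\rangle$ with $F$ being $L$-Lipschitz, satisfies (C) whenever $4c_1c_2\ge L^2$.

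Quoc and Muu [11, Theorem 3.1] (see also [12]) carried Korpelevich's extragradient method [7] over to (EP). They proved that it converges to a solution, if there is one, when $f$ is pseudomonotone and the regularization parameter satisfies $\rho<\min\{1/(2c_1),1/(2c_2)\}$. Pseudomonotonicity enters their proof through the inequality

$$f(y,x^*)\le 0\quad\forall y\in K, \tag{1.2}$$

which makes the distance to $x^*$ decrease.

Later work assumes only that some point satisfies (1.2). This is the Minty condition; see [4, 17] for variational inequalities and [15, 18] for equilibrium problems. The weak Minty condition [5, 10] allows a violation by a small multiple of the squared residual. All these conditions compare the problem at $y$ with the straight direction from $y$ to one fixed point. They already fail for matching pennies written in logistic coordinates (Section 2.2). For such games with hidden structure, the gradient flow is analyzed in [16], and a method preconditioned by the hidden map is given in [14].

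In this paper the direction $x^*-y$ is replaced by $-\nabla V(y)$, where the function $V$ is unknown to the algorithm. Among coercive $C^2$ functions with one critical point, we determine exactly which $V$ can be allowed.

- If $V$ is strongly convex with Lipschitz gradient and condition number $1/m$, normalized as in Definition 2.1, the theorem of [11] extends to the range $2\rho c_1<m$, $2\rho c_2\le1$ (Theorem 3.1). Pseudomonotone problems have $m=1$. The bound $m$ cannot be raised above $4m/3$ (Proposition 3.1).
- Convexity of $V$ is not needed. If solutions exist and each has a round Lyapunov function, the whole sequence converges for small, slowly vanishing parameters. Under a local stability condition it converges for small constant parameters (Theorem 4.1).
- If $V$ is not round, both conclusions fail for some Lipschitz variational inequality with a unique solution (Theorem 5.1).

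Some ingredients are borrowed. Comparison points that move along a gradient field appear in regret analysis [1, 2], where they give guarantees for time averages. It is classical that implicit steps decrease convex Lyapunov functions. For an unconstrained variational inequality and a smooth strongly convex $V$, the substitution $\xi=\nabla V(x)$ turns the algorithm into mirror-prox under the Minty condition, the setting of [4]. That reduction does not cover constraints, general bifunctions or nonconvex $V$. In Section 4 a single step need not decrease $V$, and the decrease comes from the turning of the normals to the level sets over many steps.

Section 2 contains definitions and examples. Section 3 treats strongly convex Lyapunov functions, Section 4 treats round ones, and Section 5 proves the converse.

## 2 Lyapunov Functions and Examples

**2.1. Definitions.** We write $B(p,r)$ for the open ball.

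**Definition 2.1.** Let $0<m\le1$ and let $U\subseteq R^n$ be convex. A differentiable function $W$ is an *$m$-Lyapunov function on $U$* if, for all $x,y\in K\cap U$,

$$\frac m2\|x-y\|^2\le W(x)-W(y)-\langle\nabla W(y),x-y\rangle\le\frac12\|x-y\|^2, \tag{2.1}$$

$$y-\nabla W(y)\in K\quad\text{and}\quad f(y,y-\nabla W(y))\le0. \tag{2.2}$$

A solution $p$ is *$m$-stable* if some ball around $p$ carries an $m$-Lyapunov function $W$ with $\nabla W(p)=0$.

**Definition 2.2.** A *well* is a coercive function $V\in C^2(R^n)$ with exactly one critical point, called its *center*. A well is

(a) *round* if all its sublevel sets are convex and none of its level sets contains a flat two-dimensional disc;

(b) a *Lyapunov well* of (EP) if its center is a solution and, for each bounded $X\subseteq K$, there is $t>0$ such that

$$y-t\nabla V(y)\in K\quad\text{and}\quad f(y,y-t\nabla V(y))\le0\quad\forall y\in X. \tag{2.3}$$

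The center is the unique minimizer of $V$. Strictly convex wells are round, and so are all quasiconvex wells in the plane. For a variational inequality on $R^n$, (2.3) says that $\langle F,\nabla V\rangle\ge0$.

By convexity, (2.3) persists when $t$ is decreased. Hence, if a Lyapunov well has a positive definite Hessian at its center, the center is $m$-stable for some $m$: take $W=tV$ with $t$ small.

**2.2. Examples.**

*1. Pseudomonotone Problems.* For $p\in K^*$ let $W=\frac12\|\cdot-p\|^2$. Then $y-\nabla W(y)=p$, and (2.2) is (1.2). So $W$ is both a $1$-Lyapunov function on $R^n$ and a round Lyapunov well, and every solution is $1$-stable.

*2. Weighted Nash Games.* Let $K=\prod K_i$ and $f(x,y)=\sum f_i(x,y_i)$, with $f_i(x,\cdot)$ convex and $f_i(x,x_i)=0$. In the spirit of Rosen [13], suppose that $\sum r_if_i$ is pseudomonotone for some weights $r_i\in[m,1]$. The weighted problem has the same solutions. For a solution $p$ and $W=\frac12\sum r_i\|x_i-p_i\|^2$, convexity gives

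$$f(y,y-\nabla W(y))\le\sum r_if_i(y,p_i)\le0.$$

Thus $W$ is an $m$-Lyapunov function on $R^n$.

*3. Accretive Operators.* Let $K$ be a closed box, possibly unbounded, let $2\le q<\infty$, and put $j(u)_i=|u_i|^{q-2}u_i$. Let $F$ be Lipschitz with $\langle F(x)-F(y),j(x-y)\rangle\ge0$ on $K$. A solution $p$ satisfies $F_i(p)(y_i-p_i)\ge0$ for all $i$ and $y\in K$, so $\langle F(y),j(y-p)\rangle\ge0$. For bounded $y$ and small $t$, each coordinate of $y-tj(y-p)$ lies between $y_i$ and $p_i$. Hence $\frac1q\|x-p\|_q^q$ is a round Lyapunov well. It is not strongly convex if $q>2$.

*4. Hidden Pseudomonotonicity.* Let $\sigma\in C^2(R)$ have a positive log-concave derivative, and let it act on vectors coordinatewise. Let $K$ be a closed box and $G$ a pseudomonotone operator on $\sigma(K)$. Suppose that $F_i(x)=\sigma'(x_i)G_i(\sigma(x))$ defines a Lipschitz map on $K$. For a solution $p$, take the function used in [16],

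$$V(x)=\sum_i\int_{p_i}^{x_i}\frac{\sigma(s)-\sigma(p_i)}{\sigma'(s)}\,ds .$$

The point $\sigma(p)$ solves the variational inequality of $G$ on $\sigma(K)$. Therefore

$$\langle F(x),\nabla V(x)\rangle=\langle G(\sigma(x)),\sigma(x)-\sigma(p)\rangle\ge0\quad\forall x\in K.$$

Since $\sigma''/\sigma'$ is nonincreasing, $(\sigma(s)-\sigma(p_i))\,\sigma''(s)/\sigma'(s)\le\sigma'(s)-\sigma'(p_i)$. So the $i$-th integrand has derivative at least $\sigma'(p_i)/\sigma'(s)>0$, and this derivative equals $1$ at $p_i$. Feasibility in (2.3) follows as in Example 3. Thus $V$ is a round Lyapunov well, and $W=\frac34V$ shows that every solution is $\frac12$-stable.

For matching pennies, $G(\pi)=(\pi_2-\frac12,\frac12-\pi_1)$, with $\sigma(s)=1/(1+e^{-s})$ and $K=R^2$, we obtain

$$F(x)=\sigma'(x_1)\sigma'(x_2)(\sinh x_2,-\sinh x_1),\qquad V(x)=\cosh x_1+\cosh x_2-2.$$

The only solution is $0$. Along $x=(2s,s)$ we have $\langle F(x),x\rangle/\|F(x)\|^2\to-\infty$ as $s\to\infty$. So the Minty condition fails, and the weak Minty condition fails for every value of its parameter.

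*5. Dissipative Hamiltonian Fields.* Let $K=R^n$, let $V$ be a well, and let $F(x)=M(x)\nabla V(x)$ be Lipschitz, where each $M(x)$ is invertible with positive semidefinite symmetric part. Then $V$ is a Lyapunov well and its center is the only solution. If $n=2$ and $M$ is a quarter turn, the level curves of $V$ are closed orbits of $F$, so every Lyapunov function is constant on them. If one of them contains a segment, no strictly convex Lyapunov function exists, although $V$ may be round.

## 3 The Extragradient Algorithm with a Strongly Convex Lyapunov Function

**3.1. Description of the Algorithm.** We use the algorithm of [11], allowing the parameter to depend on $k$.

**ALGORITHM 1.**

**Step 0:** Choose $x^0\in K$ and positive numbers $\rho_k$. Put $k:=0$.

**Step 1:** Compute $y^k=\arg\min_{y\in K}\{\rho_kf(x^k,y)+\frac12\|y-x^k\|^2\}$.

**Step 2:** Compute $x^{k+1}=\arg\min_{y\in K}\{\rho_kf(y^k,y)+\frac12\|y-x^k\|^2\}$.

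**Step 3:** Increase $k$ by one and return to **Step 1**.

If $y^k=x^k$, then $x^k$ is a solution and the sequence stays there, so we omit the stopping test. For a single step we write $x,y,x^+,\rho$ for $x^k,y^k,x^{k+1},\rho_k$, and

$$a=x-y,\qquad b=x^+-y.$$

The optimality conditions of the two programs are, for all $z\in K$,

$$\rho f(x,z)-\rho f(x,y)\ge\langle a,z-y\rangle, \tag{3.1}$$

$$\rho f(y,z)-\rho f(y,x^+)\ge\langle x-x^+,z-x^+\rangle. \tag{3.2}$$

The first lemma follows the computation in [11], with the comparison point left free.

**Lemma 3.1** *For all $z\in K$,*

$$\rho f(y,z)\ge\langle x-x^+,z-y\rangle+(1-\rho c_2)\|b\|^2-\rho c_1\|a\|^2. \tag{3.3}$$

*If $2\rho c_1\le1$ and $2\rho c_2\le1$, then*

$$\|b\|^2\le2\rho c_1\|a\|^2,\qquad\|x^+-x\|\le2\|a\|, \tag{3.4}$$

$$\|x^+-z\|^2\le\|x-z\|^2+2\rho f(y,z). \tag{3.5}$$

*If $W$ is an $m$-Lyapunov function on a set containing $x,y,x^+$, then*

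$$2W(x^+)\le2W(x)-(m-2\rho c_1)\|x-y\|^2-(1-2\rho c_2)\|x^+-y\|^2. \tag{3.6}$$

*Proof.* By (1.1), and (3.1) with $z=x^+$,

$$\rho f(y,x^+)\ge\langle a,b\rangle-\rho c_1\|a\|^2-\rho c_2\|b\|^2.$$

The right side of (3.2) equals $\langle x-x^+,z-y\rangle-\langle a-b,b\rangle$. Adding gives (3.3). The choice $z=y$ yields (3.4). Inequality (3.5) follows from (3.3) and

$$\|x^+-z\|^2-\|x-z\|^2=\|b\|^2-\|a\|^2+2\langle x-x^+,z-y\rangle.$$

Finally, (3.3) with $z=y-\nabla W(y)$ and (2.2) give

$$\langle\nabla W(y),x-x^+\rangle\ge(1-\rho c_2)\|b\|^2-\rho c_1\|a\|^2,$$

while (2.1) gives

$$W(x)-W(x^+)\ge\langle\nabla W(y),x-x^+\rangle+\tfrac m2\|a\|^2-\tfrac12\|b\|^2.$$

Together they prove (3.6). $\square$

Let $p$ be $m$-stable, with its function $W$ given on $B(p,2r)$ and $W(p)=0$. Put

$$U_p=\{x\in K\cap B(p,2r):W(x)<mr^2/2\}.$$

This set is open in $K$, contains $p$, and lies in $B(p,r)$ by (2.1). If $2\rho c_1\le m$ and $2\rho c_2\le1$, then

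$$x\in U_p,\ \|x-y\|\le r/2\quad\Longrightarrow\quad\text{(3.6) holds for }W\text{ and }x^+\in U_p, \tag{3.7}$$

because $y,x^+\in B(p,2r)$ by (3.4).

**Lemma 3.2** *Let $\rho_k\equiv\rho$ with $2\rho c_1\le m\le 1$ and $2\rho c_2\le1$. If $\{x^k\}$ is bounded and $\|x^k-y^k\|\to0$, then all its cluster points are solutions. If, moreover, every solution is $m$-stable, then $\{x^k\}$ converges.*

*Proof.* By (3.3) and (3.4), $\liminf f(y^k,z)\ge0$ for each $z\in K$. Upper semicontinuity shows that each cluster point $p$ is a solution. If $p$ is $m$-stable, the sequence visits $U_p$ at arbitrarily late times. By (3.7) it eventually stays in $U_p$, with $W(x^k)$ nonincreasing. Hence $W(x^k)\to0$, and $x^k\to p$ by (2.1). $\square$

**Theorem 3.1** *Suppose that (C) holds and that $W$ is an $m$-Lyapunov function on $R^n$. Let $\rho_k\equiv\rho$, where*

$$2\rho c_1<m,\qquad2\rho c_2\le1. \tag{3.8}$$

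*Then, for every $x^0\in K$:*

(i) *Inequality (3.6) holds at each step, and*

$$\sum_{k\ge0}\|x^k-y^k\|^2\le\frac{2\,(W(x^0)-\min_KW)}{m-2\rho c_1}.$$

(ii) *The sequence $\{x^k\}$ is bounded and all its cluster points are solutions.*

(iii) *If every solution is $m$-stable, then $\{x^k\}$ converges to a solution.*

*Proof.* By (2.1), $W$ is coercive on $K$. Summing (3.6) gives (i) and boundedness. Lemma 3.2 gives the rest. $\square$

**Remark 3.1** In Example 1, inequality (3.6) is inequality (3.4) of [11], and (iii) is the convergence statement proved there. That paper also calls the convergence Q-linear, but its argument only bounds the ratio of successive errors by $1$. The ratio can tend to $1$, as it does for $F(x)=x^3$ on $[-1,1]$. We claim no linear rate.

**3.2. Variational Inequality Case.** If $F$ is $L$-Lipschitz, we may take $c_1=\rho L^2/2$ and $c_2=1/(2\rho)$. Then (3.8) becomes $\rho^2L^2<m$. The next result shows that the bound $m$, here and in (3.8), cannot be replaced by a number larger than $4m/3$.

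**Proposition 3.1** *Let $0<m\le1$ and $\rho^2L^2>4m/3$. On $K=R^2\times R$ put $W(u,w)=\frac12(m\|u\|^2+w^2)$. There is an $L$-Lipschitz map $F$, vanishing only at $0$ and satisfying $\langle F,\nabla W\rangle\ge0$, for which Algorithm 1 with $\rho_k\equiv\rho$ has a nonconstant periodic orbit.*

*Proof.* By scaling $F$ we may take $\rho=1$. Put $\beta=\sqrt{m/3}$, so that $L>2\beta$. Let $u_k$ run periodically through the vertices of a regular polygon centered at $0$, with an even number of unit sides and a large circumradius $R$. With $d_k=u_k-u_{k+1}$ and $s_k=(-1)^k\beta$, define

$$x^k=(u_k,\tfrac12s_k),\quad y^k=(u_{k+1},\tfrac32s_k),\quad F(x^k)=(d_k,-s_k),\quad F(y^k)=(d_k,s_k).$$

Then $y^k=x^k-F(x^k)$ and $x^{k+1}=x^k-F(y^k)$. Since $\langle d_k,u_k\rangle=\frac12=-\langle d_k,u_{k+1}\rangle$, the product $\langle F,\nabla W\rangle$ equals $(m-\beta^2)/2>0$ at $x^k$ and $(3\beta^2-m)/2=0$ at $y^k$.

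Let $Z$ be the finite set of these points, and note that $\|d_j-d_k\|=\|u_j-u_k\|/R$. The two points above $u_k$ are $2\beta$ apart, and their values differ by $1/R$. For points above distinct vertices, at distance $l\ge1$ from each other, the values differ by at most $2\beta+(l+1)/R$. So $F$ has Lipschitz constant $2\beta+O(1/R)$ on $Z$. By Kirszbraun's theorem, followed by projection onto a ball, it extends to a map $F_1$ on the whole space with the same constant and $\|F_1\|\le2$.

For $x\ne0$ let $N=\nabla W/\|\nabla W\|$, and let $F_2(x)$ be the projection of $F_1(x)$ onto the half-space $\{v:\langle v,N(x)\rangle\ge0\}$. Put $F(0)=0$ and

$$F(x)=\min\{1,\|x\|/R\}\,\Big(F_2(x)+\tfrac1R\min\{1,\operatorname{dist}(x,Z)\}\,N(x)\Big).$$

The values on $Z$ are unchanged and nonzero, and $\langle F,\nabla W\rangle>0$ outside $Z\cup\{0\}$. The projection is $1$-Lipschitz in $F_1$ and $4$-Lipschitz in $N$, and $\|DN(x)\|\le1/(m\|x\|)$. Hence $F$ has Lipschitz constant $2\beta+O(1/R)$, which is less than $L$ for large $R$. $\square$

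## 4 Convergence with a Round Lyapunov Function

We now consider parameters satisfying

$$0\le\rho_{k+1}^{-2}-\rho_k^{-2}\le1\quad\forall k. \tag{4.1}$$

This covers constant parameters and $\rho_k=(k+\ell)^{-1/2}$, and it implies $\sum\rho_k^2=\infty$. A *$\rho$-run* is a finite string $x^0,\dots,x^J$ generated by Algorithm 1 with all parameters in $[\rho/2,\rho]$. For a well $V$ we put $N=\nabla V/\|\nabla V\|$ away from the center.

The first lemma is an energy estimate. It needs no Lyapunov function and no bound on subgradients.

**Lemma 4.1** *For each compact $E\subseteq K$ there is $A>0$ such that, for all small $\rho$, every $\rho$-run with $x^0,\dots,x^{J-1}\in E$ satisfies*

$$\sum_{k<J}\|x^k-y^k\|^2\le A\rho(1+J\rho).$$

*In particular, $\|x-y\|$ and $\|x^+-x\|$ are $O(\sqrt\rho)$ uniformly for $x\in E$.*

*Proof.* Let $c=\max\{c_1,c_2\}$ and $E'=\{x\in K:\operatorname{dist}(x,E)\le2\}$. By lower semicontinuity, $f\ge-A_0$ on $E'\times E'$ for some $A_0>0$. Assume $32\rho c\le1$ and $2\rho A_0<1$.

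Consider a step from $x\in E$ with parameter $\rho'\le\rho$. The convex objective of Step 1 is nonpositive on the segment $[x,y]$. A point of this segment at distance $1$ from $x$ would give $\frac12\le\rho A_0$. Hence $\|a\|<1$, and $x^+\in E'$ by (3.4).

From (3.1) with $z=x$ and (3.2) with $z=y$,

$$\rho'f(x,y)\le-\|a\|^2,\qquad\rho'f(y,x^+)\le\langle a-b,b\rangle\le\tfrac14\|a\|^2.$$

Together with (1.1) and $\|b\|\le\|a\|$, these give $\rho'f(x,x^+)\le-\frac12\|a\|^2$. Thus

$$\|x^k-y^k\|^2\le-2\rho f(x^k,x^{k+1}). \tag{4.2}$$

Next, the usual dyadic chaining gives, for any $z_0,\dots,z_j\in K$,

$$f(z_0,z_j)\le\sum_{i<j}f(z_i,z_{i+1})+2c(j-1)\sum_{i<j}\|z_{i+1}-z_i\|^2. \tag{4.3}$$

Indeed, this is trivial for $j=1$. For $j\ge2$, split the chain into parts of lengths $\lceil j/2\rceil$ and $\lfloor j/2\rfloor$, and apply (1.1) at the splitting point. Each length $j'$ is at most $2j/3$. By induction and the Cauchy–Schwarz inequality, the squared increments of that part receive the coefficient $2c(j'-1)+cj'\le2c(j-1)$.

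Let $S$ be the sum of $\|x^k-y^k\|^2$ over $j\le1/(32\rho c)$ consecutive steps. By (4.2), (4.3) and (3.4),

$$S\le2\rho A_0+16\rho cj\,S,$$

so $S\le4\rho A_0$. The run splits into at most $1+64c\rho J$ such blocks. $\square$

The second lemma shows that turning of the normal forces $V$ to decrease, up to a small error.

**Lemma 4.2** *Let $V$ be a Lyapunov well with convex sublevel sets, and let $E\subseteq K$ be a compact set not containing its center. There are $\kappa,C>0$ such that, for all small $\rho$ and all $x\in E$,*

$$V(x^+)\le V(x)-\kappa\|N(x^+)-N(x)\|^2+C\sqrt\rho\,\|x-y\|^2. \tag{4.4}$$

*Proof.* Let $D$ be a compact neighborhood of $E$ that omits the center, with $0<g\le\|\nabla V\|\le g'$ on $D$. Let $H\ge g$ bound $\|\nabla^2V\|$ within distance $1$ of $D$, and put $r=g/(4H)$. Write $\nu=N(x)$, $\nu^+=N(x^+)$ and $d=\|\nu^+-\nu\|$. By Lemma 4.1, for small $\rho$,

$$y,x^+\in D,\qquad\|b\|\le1,\qquad\|x-x^+\|\le r,\qquad\langle\nu,\nu^+\rangle\ge\tfrac12.$$

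Take $t$ from (2.3) for $X=K\cap D$. Then (3.3) with $z=y-t\nabla V(y)$ gives

$$\langle\nabla V(y),x-x^+\rangle\ge-\rho c_1\|a\|^2/t.$$

Replacing $\nabla V(y)$ by $\nabla V(x^+)$ changes the left side by at most $2H\|a\|\|b\|$. By (3.4), the number

$$s=\frac{\langle\nu^+,x-x^+\rangle}{\langle\nu,\nu^+\rangle}$$

therefore satisfies $s\ge-C_1\sqrt\rho\,\|a\|^2$, with $C_1$ independent of $x$ and $\rho$. Also $|s|\le2r$.

Now let $v=x+r(\nu^+-\nu)-s\nu$. Then $\|v-x\|\le4r\le1$ and

$$\langle\nu^+,v-x^+\rangle=rd^2/2\ge0.$$

The tangent hyperplane at $x^+$ supports the convex set $\{V\le V(x^+)\}$, so the open set $\{V<V(x^+)\}$ does not contain $v$. Taylor's formula at $x$ gives

$$V(x^+)\le V(v)\le V(x)-\|\nabla V(x)\|\,(rd^2/2+s)+H(r^2d^2+s^2).$$

Since $Hr=g/4$, it follows that

$$V(x)-V(x^+)\ge\tfrac14gr\,d^2+s\,(\|\nabla V(x)\|-Hs).$$

The last bracket lies in $[0,2g']$, because $H|s|\le g/2$. So (4.4) holds with $\kappa=gr/4$ and $C=2g'C_1$. $\square$

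The absence of flat discs is used only in the next lemma.

**Lemma 4.3** *Let $V$ be a round Lyapunov well and let $E\subseteq K\setminus K^*$ be compact. There are $T\ge1$ and $\eta>0$ with the following property. For all small $\rho$, every $\rho$-run contained in $E$ with $J\ge T/\rho$ has an index $j$ such that*

$$\|N(x^j)-N(x^0)\|\ge\eta\quad\text{or}\quad|V(x^j)-V(x^0)|\ge\eta.$$

*Proof.* Suppose not. Then for each $i$ there is a $\rho^{(i)}$-run in $E$, with $\rho^{(i)}\le1/i$ and $J\rho^{(i)}\ge i$, along which $V$ and $N$ stay within $1/i$ of their initial values. Let $\xi_i$ be its piecewise linear interpolant, with $\xi_i(k\rho^{(i)})=x^k$. By Lemma 4.1 and (3.4), for each fixed $\tau$ and large $i$,

$$\int_0^\tau\|\xi_i'\|^2\le4A(2+\tau).$$

By the Arzelà–Ascoli theorem, a subsequence converges locally uniformly to a continuous curve $\xi:[0,\infty)\to E$. Along this curve $V$ and $N$ have constant values $\lambda$ and $\nu$.

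Every $\xi(\tau)$ thus maximizes $\langle\nu,\cdot\rangle$ over the convex set $\{V\le\lambda\}$. The maximizers form a convex subset of $\{V=\lambda\}$, which by roundness has dimension at most one. So $\xi$ takes its values in a line.

Let $p\in E$. As $p$ is not a solution, upper semicontinuity provides $z\in K$ and $\epsilon,r>0$ with $f(\cdot,z)\le-\epsilon$ on $K\cap B(p,2r)$. Suppose that $\xi([\tau,\tau'])\subset B(p,r)$. For large $i$, the points $y^k$ of this time interval lie in $B(p,2r)$. Summing (3.5) and passing to the limit, we get

$$\|\xi(\tau')-z\|^2\le\|\xi(\tau)-z\|^2-\epsilon(\tau'-\tau). \tag{4.5}$$

Hence $\xi$ is locally injective. A continuous locally injective map from an interval into a line is monotone, so $\xi$ converges to some $p\in E$. For this $p$, inequality (4.5) is impossible as $\tau'\to\infty$. $\square$

**Lemma 4.4** *Let $V$ be a round Lyapunov well, let $\lambda\in R$, and let $U$ be open in $K$ and contain $K^*\cap\{V\le\lambda+1\}$. There is $\bar\rho>0$ such that $\{x^k\}$ meets $U$ whenever $V(x^0)\le\lambda$, (4.1) holds and $\rho_0\le\bar\rho$.*

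*Proof.* Apply Lemmas 4.1–4.3 to the compact set $E=\{x\in K:V(x)\le\lambda+1\}\setminus U$, which contains no solution. Every smallness requirement below depends only on the constants and thresholds so obtained. Suppose that the sequence avoids $U$.

Let $k$ be an index with $V(x^k)\le\lambda$. Put $\rho=\rho_k$ and $J=\lceil T/\rho\rceil\le2T/\rho$. By (4.1), $\rho_{k+J}^{-2}\le\rho^{-2}+J\le4\rho^{-2}$ for small $\rho$. So the next $J$ steps form a $\rho$-run. As long as it remains in $E$, Lemma 4.1 bounds the sum of the error terms in (4.4) by $C'\rho^{3/2}$, where $C'=CA(1+2T)$. We require $C'\rho^{3/2}<\min\{1,\eta\}$. By induction, the whole run then lies in $E$.

In the first alternative of Lemma 4.3, the Cauchy–Schwarz inequality shows that the squared increments of $N$ sum to at least $\eta^2/J$. Hence

$$V(x^{k+J})\le V(x^k)-\frac{\kappa\eta^2}{2T}\rho+C'\rho^{3/2}.$$

In the second alternative the change in $V$ must be a decrease, and $V(x^{k+J})\le V(x^k)-\eta+C'\rho^{3/2}$. For small $\rho$, both cases give

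$$V(x^{k+J})\le V(x^k)-\frac{\kappa\eta^2}{4T}\rho\le V(x^k)-\frac{\kappa\eta^2}{8T^2}\sum_{j=k}^{k+J-1}\rho_j^2.$$

Starting at $k=0$, we can repeat this indefinitely. Since $\sum\rho_j^2=\infty$ and $V$ is bounded below, we have a contradiction. $\square$

We can now prove the main convergence theorem.

**Theorem 4.1** *Suppose that (C) holds, and let $X\subseteq K$ be a nonempty bounded set.*

(i) *Assume that $K^*\neq\emptyset$ and that every solution is the center of a round Lyapunov well. Then there is $\ell_0>0$ such that Algorithm 1 with $\rho_k=(k+\ell)^{-1/2}$ converges to a solution for all $\ell\ge\ell_0$ and $x^0\in X$. If $K$ is bounded, this holds for all $\ell>0$ and $x^0\in K$.*

(ii) *Assume that (EP) has a round Lyapunov well and that, for some $m$, every solution is $m$-stable. Then there is $\bar\rho>0$ such that Algorithm 1 with any constant parameter $\rho\le\bar\rho$ converges to a solution for all $x^0\in X$.*

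*Proof.* (i) We first prove the following claim. Let $V$ be a round Lyapunov well and $\min V<\lambda<\lambda'$. Then, for all sufficiently large $\ell$ and all $x^0\in K$,

$$V(x^0)\le\lambda\quad\Longrightarrow\quad V(x^k)\le\lambda'\quad\forall k. \tag{4.6}$$

Suppose that $j$ is the first index with $V(x^j)>\lambda'$, and let $i<j$ be the last earlier index with $V(x^i)\le\lambda$. Divide the indices $k<j$ into blocks according to

$$4^h\ell\le k+\ell<4^{h+1}\ell,\qquad h=0,1,\dots$$

For $\ell\ge1$, block $h$ is a $\rho$-run with $\rho=2^{-h}\rho_0$ and at most $4\rho^{-2}$ steps. Lemma 4.1, applied to $K\cap\{V\le\lambda'\}$, gives

$$\sum_{k<j}\sqrt{\rho_k}\,\|x^k-y^k\|^2\le5A\sum_{h\ge0}\sqrt{2^{-h}\rho_0}=O(\sqrt{\rho_0}).$$

It also gives $V(x^{i+1})\le\lambda+O(\sqrt{\rho_0})$. Now apply Lemma 4.2 to $K\cap\{\lambda\le V\le\lambda'\}$ and sum over $i<k<j$. We obtain $V(x^j)\le\lambda+O(\sqrt{\rho_0})$, with a constant independent of $x^0$ and $j$. This is impossible for large $\ell$, which proves (4.6).

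Fix a round Lyapunov well $V$ and $\lambda>\sup_XV$. By (4.6), for large $\ell$ the sequence stays in $\{V\le\lambda+1\}$. Apply Lemma 4.4, with $\lambda+1$ in place of $\lambda$, to late tails of the sequence and to $U=\{x\in K:\operatorname{dist}(x,K^*)<\epsilon\}$. As $\epsilon>0$ is arbitrary, $\liminf\operatorname{dist}(x^k,K^*)=0$. So some cluster point $p$ is a solution.

Let $V_p$ be a round Lyapunov well centered at $p$, with $V_p(p)=0$. For each $\epsilon>0$ there are arbitrarily large $k$ with $V_p(x^k)\le\epsilon$. By (4.6), applied to $V_p$ and a tail starting at such an index, $V_p\le2\epsilon$ from then on. Hence $V_p(x^k)\to0$ and $x^k\to p$.

If $K$ is bounded, take $X=K$ and discard the indices with $k+\ell<\ell_0$.

(ii) Let $V$ be the given well and $\lambda=\sup_XV$. Cover the compact set $K^*\cap\{V\le\lambda+1\}$ by finitely many of the sets $U_p$ of Section 3, and let $U$ be their union. Choose $\bar\rho$ so that (3.8) and Lemma 4.4 apply. By Lemma 4.1, we may also require that the bound on $\|x-y\|$ in (3.7) holds throughout each of these finitely many sets.

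By Lemma 4.4 the sequence enters one of the sets $U_p$. By (3.7) it stays there, and summing (3.6) gives $\sum\|x^k-y^k\|^2<\infty$. Lemma 3.2 completes the proof. $\square$

**Remark 4.1** On a bounded feasible set, part (i) allows $\rho_k=1/\sqrt{k+1}$, which requires no knowledge of $c_1$, $c_2$ or the wells. When solutions exist, part (i) covers Examples 1–4, and part (ii) covers Examples 1, 2 and 4. Part (i) also covers Example 5 when $V$ is round. The thresholds $\ell_0$ and $\bar\rho$ come from a compactness argument and are not explicit.

## 5 Necessity of Roundness

We use the criterion of Crouzeix and Ferland [3]. It states that a function $V\in C^2(R^n)$ is pseudoconvex, and so has convex sublevel sets, if every critical point is a local minimizer and

$$\langle\nabla V(x),h\rangle=0\quad\Longrightarrow\quad\langle\nabla^2V(x)h,h\rangle\ge0.$$

The first construction below uses an attracting cycle, a known obstruction for extragradient methods [6]. The second uses the term of order $\rho^2$ in the expansion of one step, in the spirit of [8].

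**Theorem 5.1** *Let $V$ be a well with center $x^*$ that is not round. Then there are a Lipschitz map $F:R^n\to R^n$, a point $x^0$ and $\bar\rho>0$ such that:*

(i) *$\langle F,\nabla V\rangle\ge0$ everywhere, and $x^*$ is the only zero of $F$.*

(ii) *For $K=R^n$, $f(x,y)=\langle F(x),y-x\rangle$, and any parameters satisfying (4.1) with $\rho_0\le\bar\rho$, the iterates of Algorithm 1 from $x^0$ stay in a compact set not containing $x^*$.*

*Proof.* We shall choose a closed curve $\Gamma$ and, on a neighborhood of it that omits $x^*$, a nowhere vanishing Lipschitz field $G$ with $\langle G,\nabla V\rangle\le0$.

Given these, let $\chi$ be a smooth cutoff with values in $[0,1]$, compactly supported in that neighborhood and equal to $1$ near $\Gamma$. Let $\psi>0$ be a smooth function such that $\psi\nabla V$ is bounded and Lipschitz; a partition of unity with sufficiently small weights provides one. Put

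$$F=-\chi G+(1-\chi)\psi\nabla V.$$

Where $\chi<1$ and $x\ne x^*$ we have $\langle F,\nabla V\rangle>0$, and where $\chi=1$ we have $F=-G\ne0$. So (i) holds. Near $\Gamma$, a step with small $\rho$ reads

$$y=x+\rho G(x),\qquad x^+=x+\rho G(y)=y+O(\rho^2). \tag{5.1}$$

It remains to choose $\Gamma$ and $G$ so that iterates starting on $\Gamma$ stay near $\Gamma$.

*Case 1: some level set contains a flat disc.* Let the disc have center $o$ and radius $2r$, and lie in the plane $\Pi$. On the disc, $\nabla V$ is nonzero and orthogonal to $\Pi$. Let $u$ be the projection of $x-o$ onto $\Pi-o$, and let $u^\perp$ be its quarter turn in that plane. Put

$$\Gamma=\{x\in\Pi:\|u\|=r\},\qquad G_0=u^\perp+(r^2-\|u\|^2)u,\qquad G=G_0-\langle G_0,N\rangle N.$$

Then $\langle G,\nabla V\rangle=0$. Also $G=G_0$ on the disc, so $G\neq0$ near $\Gamma$. A step from a point of $\Pi$ near $\Gamma$ stays in $\Pi$, and it changes $\zeta=\|u\|^2-r^2$ into

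$$(1-2\rho\|u\|^2)\,\zeta+O(\rho^2).$$

Thus a fixed thin annulus $\{x\in\Pi:|\zeta|\le\epsilon\}$ is invariant under all steps with small $\rho$.

*Case 2: some sublevel set is not convex.* By the criterion above, there are $p$ and $h\perp\nabla V(p)$ with $\langle\nabla^2V(p)h,h\rangle<0$. Then $p\ne x^*$, since $x^*$ is a minimizer, and hence $n\ge2$.

Choose a closed curve $\Gamma\subset\{V=V(p)\}$ through $p$ and tangent to $h$, together with $C^2$ coordinates

$$(\theta,w,s)\in(R/\mathbb Z)\times R^{n-2}\times R$$

near it, such that $s=V-V(p)$ and $\Gamma=\{w=0,\ s=0\}$. For $n\ge3$, take a chart at $p$ whose last coordinate is $s$, a small circle in the hyperplane $s=0$, and tubular coordinates around that circle. For $n=2$, take the component of the level curve through $p$ and extend a $C^2$ angle parameter from it to a neighborhood; the coordinate $w$ is then absent.

Let $\gamma(\theta)$ parametrize $\Gamma$, and put

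$$Q(\theta)=-\tfrac12\langle\nabla^2V(\gamma(\theta))\gamma'(\theta),\gamma'(\theta)\rangle.$$

The function $Q$ is continuous and positive at $\theta(p)$. So there is a smooth periodic $\phi>0$ with $\int_0^1\phi Q>0$. Set $\mu=\int_0^1\phi Q\big/\int_0^1\phi^{-1}>0$. The function $\mu/\phi-\phi Q$ has mean zero, so it has a periodic $C^1$ primitive $P$, and

$$\phi^2Q+\phi P'=\mu. \tag{5.2}$$

Let $G$ be the field whose flow is

$$\dot\theta=\phi(\theta),\qquad\dot w=-w,\qquad\dot s=-\max\{s,0\}.$$

Near $\Gamma$ it is Lipschitz, does not vanish, and satisfies $\langle G,\nabla V\rangle\le0$. The continuous function

$$e=-\tfrac12\langle\nabla^2V\,G,G\rangle+\phi(\theta)P'(\theta)$$

equals $\mu$ on $\Gamma$ by (5.2). Fix $\epsilon>0$ so that $\chi=1$ and $e\ge\mu/2$ on the tube $\{\|w\|\le3\epsilon,\ |s|\le3\epsilon\}$.

Expanding $V$ at $y$ and using (5.1), we have, uniformly on the tube of size $2\epsilon$,

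$$s(x^+)-s(x)=-\rho\max\{s(y),0\}-\tfrac12\rho^2\langle\nabla^2V(x)G(x),G(x)\rangle+o(\rho^2).$$

Likewise $P(\theta(x^+))-P(\theta(x))=\rho\,\phi P'+o(\rho)$. Condition (4.1) gives $0\le\rho_k-\rho_{k+1}\le\rho_k^3/2$. Hence the corrected height $Z_k=s(x^k)+\rho_kP(\theta(x^k))$ and the transverse coordinate $w$ satisfy

$$Z_{k+1}-Z_k=-\rho_k\max\{s(y^k),0\}+\rho_k^2\,(e(x^k)+o(1)), \tag{5.3}$$

$$w(x^{k+1})=(1-\rho_k)\,w(x^k)+O(\rho_k^2). \tag{5.4}$$

For $x^0\in\Gamma$ and small $\bar\rho$, we show by induction that $\|w(x^k)\|\le\epsilon$ and $|Z_k|\le\epsilon$. These bounds hold for $k=0$, and they place $x^k$ in the tube of size $2\epsilon$. The first is preserved by (5.4). For the second, use (5.3) and $s(y^k)=Z_k+O(\rho_k)$.

- If $Z_k\le-\epsilon/2$, then $s(y^k)<0$, so $Z_{k+1}>Z_k$.
- If $Z_k\ge\epsilon/2$, then $s(y^k)\ge\epsilon/4$, so $Z_{k+1}<Z_k$.
- In all cases $|Z_{k+1}-Z_k|\le\epsilon/2$.

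Thus $|Z_{k+1}|\le\epsilon$, and the iterates never leave the tube. $\square$

Combining the last two theorems gives the characterization announced in the introduction.

**Corollary 5.1** *For a well $V$ with center $x^*$, the following statements are equivalent:*

(a) *$V$ is round.*

(b) *For every problem (EP) satisfying (C), with Lyapunov well $V$ and $K^*=\{x^*\}$, and every $x^0\in K$, Algorithm 1 with $\rho_k=(k+\ell)^{-1/2}$ converges to $x^*$ for all sufficiently large $\ell$.*

*If $\nabla^2V(x^*)$ is positive definite, they are also equivalent to:*

(c) *For every such problem and every $x^0\in K$, Algorithm 1 converges to $x^*$ for all sufficiently small constant parameters.*

*Proof.* Theorem 4.1(i) shows that (a) implies (b). If the Hessian is positive definite, then $x^*$ is $m$-stable for some $m$, as noted after Definition 2.2. So (a) implies (c) by Theorem 4.1(ii). If (a) fails, Theorem 5.1 refutes both (b) and (c). $\square$

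## References

[1] Ahunbay M. Ş., *First-order (coarse) correlated equilibria in non-concave games*, arXiv:2403.18174 (2024).

[2] Cai Y., Daskalakis C., Luo H., Wei C.-Y., and Zheng W., *Proximal regret and proximal correlated equilibria: a new tractable solution concept for online learning and games*, preprint (2025).

[3] Crouzeix J.-P., and Ferland J. A., *Criteria for quasi-convexity and pseudo-convexity: relationships and comparisons*, Mathematical Programming, Vol. 23 (1982) 193-205.

[4] Dang C. D., and Lan G., *On the convergence properties of non-Euclidean extragradient methods for variational inequalities with generalized monotone operators*, Computational Optimization and Applications, Vol. 60 (2015) 277-310.

[5] Diakonikolas J., Daskalakis C., and Jordan M. I., *Efficient methods for structured nonconvex-nonconcave min-max optimization*, Proceedings of AISTATS (2021).

[6] Hsieh Y.-P., Mertikopoulos P., and Cevher V., *The limits of min-max optimization algorithms: convergence to spurious non-critical sets*, Proceedings of ICML (2021).

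[7] Korpelevich G. M., *The extragradient method for finding saddle points and other problems*, Ekonomika i Matematicheskie Metody, Vol. 12 (1976) 747-756.

[8] Lu H., *An $O(s^r)$-resolution ODE framework for understanding discrete-time algorithms and applications to the linear convergence of minimax problems*, Mathematical Programming, Vol. 194 (2022) 1061-1112.

[9] Mastroeni G., *On auxiliary principle for equilibrium problems*, in "Equilibrium Problems and Variational Models", Kluwer (2003) 289-298.

[10] Pethick T., Latafat P., Patrinos P., Fercoq O., and Cevher V., *Escaping limit cycles: global convergence for constrained nonconvex-nonconcave minimax problems*, Proceedings of ICLR (2022).

[11] Quoc T. D., and Muu L. D., *Implementable quadratic regularization methods for solving pseudomonotone equilibrium problems*, East-West J. of Mathematics, Vol. 6 (2004) 101-123.

[12] Quoc T. D., Muu L. D., and Nguyen V. H., *Extragradient algorithms extended to equilibrium problems*, Optimization, Vol. 57 (2008) 749-776.

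[13] Rosen J. B., *Existence and uniqueness of equilibrium points for concave n-person games*, Econometrica, Vol. 33 (1965) 520-534.

[14] Sakos I., Vlatakis-Gkaragkounis E.-V., Mertikopoulos P., and Piliouras G., *Exploiting hidden structures in non-convex games for convergence to Nash equilibrium*, Proceedings of NeurIPS (2023).

[15] Strodiot J. J., Vuong P. T., and Nguyen T. T. V., *A class of shrinking projection extragradient methods for solving non-monotone equilibrium problems in Hilbert spaces*, J. of Global Optimization, Vol. 64 (2016) 159-178.

[16] Vlatakis-Gkaragkounis E.-V., Flokas L., and Piliouras G., *Solving min-max optimization with hidden structure via gradient descent ascent*, Proceedings of NeurIPS (2021).

[17] Ye M., and He Y., *A double projection method for solving variational inequalities without monotonicity*, Computational Optimization and Applications, Vol. 60 (2015) 141-150.

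[18] Yen L. H., and Muu L. D., *An extragradient algorithm for quasiconvex equilibrium problems without monotonicity*, arXiv:2112.03483 (2021).
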